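# The Exact RIP Threshold for Low Rank Matrix Recovery via $L_{*-F}$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how large the restricted isometry constant $\delta_k$ may be if minimizing the nuclear norm minus the Frobenius norm ($L_{*-F}$) is to recover every real matrix of rank at most $r$. For every $r\ge2$ and $k\ge2r$ we give an explicit rational number $\Delta_2(r,k)$ such that $\delta_k\le\Delta_2(r,k)$ guarantees exact recovery. No larger bound does so once both dimensions are at least $2k$. For example, $\Delta_2(2,4)=3/4$ and $\Delta_2(2,8)=32/35$. This threshold is strictly above that of nuclear norm minimization. The same proof gives the exact threshold for sparse recovery by $\ell_1-\ell_2$ minimization, which is strictly larger still. Strictly below $\Delta_2(r,k)$ we also prove stable and robust recovery for the constrained and regularized $L_{*-F}$ models. The results concern global minimizers.

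## I. Introduction

Low rank matrix recovery asks for a matrix $X^o\in\mathbb R^{m\times n}$, of low or nearly low rank, from measurements $b=\mathcal A(X^o)+e$. Here $\mathcal A$ is linear and $e$ is noise. A popular nonconvex alternative to the nuclear norm is
$$\mathcal R(X)=\|X\|_*-\|X\|_F .$$
It is used in three models:
$$\min_X\ \mathcal R(X)\quad\text{s.t.}\quad \mathcal A(X)=b,\tag{1}$$
$$\min_X\ \mathcal R(X)\quad\text{s.t.}\quad \|\mathcal A(X)-b\|_2\le\varepsilon,\tag{2}$$
$$\min_X\ \mathcal J(X):=\mathcal R(X)+\frac1{2\lambda}\|\mathcal A(X)-b\|_2^2.\tag{3}$$
The counterpart of (1) for sparse vectors is $\ell_1-\ell_2$ minimization:
$$\min_x\ f(x):=\|x\|_1-\|x\|_2\quad\text{s.t.}\quad Ax=b.\tag{4}$$
Guarantees for these models are usually stated through the restricted isometry property (RIP).

**Definition 1.** The constant $\delta_k=\delta_k(\mathcal A)$ is the least $\delta$ such that
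$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2$$
whenever $\operatorname{rank}X\le k$. For a matrix $A$, the constant $\delta_k(A)$ is defined in the same way with $k$-sparse vectors.

We find the best possible condition of the form $\delta_k\le\delta$. Throughout, $r\ge2$ and $k\ge2r$ are integers. We set $q=2$ for matrices and $q=1$ for vectors, and write
$$p=r-1,\qquad s=k-p-q.\tag{5}$$
The threshold is
$$\Delta_q=\Delta_q(r,k)=\min_{L\in\mathbb Z,\ L>s}\ \frac{L^2+p(s+q)}{L^2+p(2L-s+q)}.\tag{6}$$
Some values are listed below, next to earlier sufficient bounds.

| $(r,k)$ | $L_{*-F}$, from [1] | nuclear norm, from [7] | $\Delta_2$ (matrices) | $\Delta_1$ (vectors) |
|---|---|---|---|---|
| $(2,4)$ | – | $0.707$ | $3/4=0.750$ | $14/17\approx0.824$ |
| $(3,6)$ | – | $0.707$ | $11/15\approx0.733$ | $57/73\approx0.781$ |
| $(2,8)$ | $0.191$ | $0.866$ | $32/35\approx0.914$ | $88/95\approx0.926$ |
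| $(3,12)$ | $0.229$ | $0.866$ | $103/115\approx0.896$ | $381/421\approx0.905$ |

Rank one needs no analysis. The penalty $\mathcal R$ vanishes exactly on matrices of rank at most one, so $\delta_2<1$ suffices.

### A. Relation to Existing Work

Our starting point is the paper of Li and Zhang [1]. They prove exact recovery by (1) when
$$\delta_{4r}<\frac{\sqrt{2r}-1}{\sqrt{2r}-1+\sqrt2(\sqrt{2r}+1)},$$
a bound that is always below $\sqrt2-1$. For (3) they obtain an error bound $C_1\|X^o\|_*+C_2\lambda$ and ask for a tighter one. Other sufficient RIP conditions appear in [2], [3] for matrices and in [4], [5] for vectors. Tran and Webster [6] give null space conditions for nonseparable vector penalties that are slightly weaker than the one for $\ell_1$. To our knowledge, the exact RIP threshold was not known for (1) or (4).

For the nuclear norm, Cai and Zhang [7] proved that $\delta_k<\sqrt{1-r/k}$ suffices when $k\ge4r/3$, and that this cannot be improved uniformly in $r$. R. Y. Zhang [8] recently obtained the optimal error rate for the matrix LASSO under the same condition. Oymak et al. [9] showed that RIP guarantees for $\ell_1$ pass unchanged to the nuclear norm.

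For $r\ge2$ and $k\ge2r$, our contributions are as follows.

- We prove that (6) is the exact threshold for (1) and (4), including the endpoint (Theorem 9). Sufficiency holds in all dimensions, and necessity in dimensions at least $2k$.
- At every such pair $(r,k)$, the $L_{*-F}$ threshold is strictly above the nuclear norm threshold and strictly below the $\ell_1-\ell_2$ threshold (Corollary 10). In particular, the transfer principle of [9] fails for this penalty.
- When $\delta_k<\Delta_2$, we bound the errors of (2) and (3) in terms of the distance from $X^o$ to rank $r$, in place of $\|X^o\|_*$ (Theorems 12 and 13). This answers the question in [1].

The main new tool is Lemma 5, an inequality for null vectors of a restricted isometry. It builds on the idea in [7] of writing a flat vector as an average of sparse ones, and it is precise enough to detect that $L$ in (6) must be an integer. We also use pivotal sampling [10], restriction to a singular basis [9], and the projection counterexamples of Davies and Gribonval [11]. The counting function estimate in Lemma 2 is a singular value version of a bound of Hundertmark and Simon [12]; see also [13].

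### B. Notation

All vectors and matrices are real. Let $d=\min\{m,n\}$ for matrices, and let $d$ be the length for vectors. Sequences are padded with zeros when needed. The vector $\sigma(X)$ lists the singular values in nonincreasing order, and $X_j$ is a best approximation of $X$ of rank at most $j$. We write $h_{\le j}$ for the first $j$ entries of $h$ and $h_{>j}$ for the rest. The symbol $\odot$ is the entrywise product. For a symmetric matrix $N$, we write $N[u]=u^\top Nu$.

For $u\ge0$, let $T_j(u)$ be the sum of all but the $j$ largest entries. On nonnegative vectors, $f$ is symmetric, concave and nondecreasing. Hence [14, 3.A.8 and 3.C.2]
$$T_j(u)\le T_j(v)\ \text{ for all }j\ge0\quad\Longrightarrow\quad f(u)\le f(v).\tag{7}$$
We also use Mirsky's inequality $\|\sigma(X)-\sigma(Y)\|_1\le\|X-Y\|_*$.

## II. Main Results on Constrained Minimization

We first reduce recovery to two inequalities on the null space. We then prove both under the condition $\delta_k\le\Delta_q$.

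### A. Reduction to Two Null Space Inequalities

For a nonincreasing $h\ge0$, put
$$g_1(h)=f(h_{>r})-f(h_{\le r}),\qquad g_2(h)=\|h_{>p+q}\|_1-\|h_{\le p}\|_1.$$
Thus $g_2$ ignores two entries in the matrix case and one in the vector case.

**Lemma 2.** Let $q=2$, $\operatorname{rank}X\le r$ and $h=\sigma(H)$. Then
$$\mathcal R(X+H)-\mathcal R(X)\ge\min\{g_1(h),g_2(h)\}.$$
The left side is positive if $g_1(h)>0$ and $g_2(h)\ge0$. For $q=1$, the same statements hold for $f(x+z)-f(x)$, where $x$ is $r$-sparse and $h$ is the nonincreasing rearrangement of $|z|$.

*Proof.* Suppose that $u,v,y\ge0$ and that $u_i-v_i\ge g\ge0$ on the support of $y$. We claim that
$$f(v+y)-f(u+y)\ge\min\{f(v)-f(u),\ \|v\|_1-\|u\|_1+g\},\tag{8}$$
with strict inequality if the second number is smaller than the first.

The claim says that $\|u+y\|_2-\|v+y\|_2\ge c$, where $c=\min\{\|u\|_2-\|v\|_2,g\}$. We have
$$\|u+y\|_2^2-\|v+y\|_2^2\ge\|u\|_2^2-\|v\|_2^2+2g\|y\|_1.$$
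If $c\ge0$, the right side is at least $c^2+2c\|v+y\|_2$, and strictly so if $g<\|u\|_2-\|v\|_2$. If $c<0$, drop the last term and divide by $\|u+y\|_2+\|v+y\|_2\ge\|u\|_2+\|v\|_2$. This proves the claim.

*Vectors.* Choose a set $I\supseteq\operatorname{supp}x$ of size $r$. Take
$$u=|z|_I,\qquad v=|z|_{I^c},\qquad y=(|x|-|z|)_+,\qquad g=\min_{i\in I}u_i.$$
Then $|x|\le u+y$ and $|x+z|\ge v+y$. The two numbers on the right of (8) are at least $g_1(h)$ and $g_2(h)$, respectively. This proves the vector case.

*Matrices.* Take $u=(h_r,\dots,h_1,0,\dots)$, $v=(h_{r+1},h_{r+2},\dots)$ and $g=h_r-h_{r+1}$. Let $n_W(t)$ count the singular values of $W$ that exceed $t$. Let $y_i$ be the measure of
$$E_i=\{t\ge0:\ n_X(t)-n_H(t)\ge i\}.$$
Since $n_X\le r$, the set $E_i$ is empty for $i>r$ and lies in $[u_i,\infty)$ for $i\le r$. Also, $n_H-n_X\ge i$ on $[0,v_i)$.

Put $Z=X+H$ and $W=Z_j-X$. Then $|n_W-n_X|\le j$ by Weyl's inequalities. Mirsky's inequality gives
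$$T_j(\sigma(Z))=\|W-H\|_*\ge\int_0^\infty|n_W-n_H|\ge\int_0^\infty(|n_X-n_H|-j)_+\ge\sum_{i>j}(v_i+y_i).$$
By (7), $\mathcal R(Z)\ge f(v+y)$.

Next, integrate $n_X\le\min\{n_H,r\}+\sum_i\mathbf 1_{E_i}$ over $[0,\theta]$. This gives
$$\sum_i\min\{\sigma_i(X),\theta\}\le\sum_i\min\{u_i+y_i,\theta\}.$$
For any $a\ge0$ we have $T_j(a)=\max_{\theta\ge0}\big(\sum_i\min\{a_i,\theta\}-j\theta\big)$. Hence (7) yields $\mathcal R(X)\le f(u+y)$. Now apply (8), in which the two numbers are exactly $g_1(h)$ and $g_2(h)$. ∎

### B. Null Vectors of a Restricted Isometry

Fix $q\in\{1,2\}$ and define
$$\rho=\frac{2\Delta_q}{1+\Delta_q},\quad \omega=1-\rho,\quad \beta=s+q\omega,\quad G(\theta)=\rho\theta-\beta\theta^2,\quad G_0=\frac\omega p.\tag{9}$$
Note that $p+q\rho+\beta=k$.

**Lemma 3.** Let $D=s^2+ps+pq$.

(a) The maximum of $G(1/L)$ over positive integers $L$ is $G_0$.

(b) The minimum in (6) is attained at some $L\le2s+p$, and
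$$2s+p+2\sqrt D\le p/\omega\le2s+p+2\sqrt{D+1/4}.$$

(c) We have $k\Delta_q^2+2q\Delta_q(1-\Delta_q)\ge k-r+1$. Moreover, $\sqrt{1-r/k}<\Delta_2<\Delta_1<1$ and $\omega<\rho/4$.

*Proof.* Definition (6) is equivalent to
$$\rho=\min_{L\in\mathbb Z,\ L\ge1}\frac{L^2+p(s+q)}{L^2+p(L+q)},$$
because this ratio is below $1$ exactly when $L>s$. Rearranging gives (a). Since $s+q$ does not depend on $q$, it also gives $\Delta_2<\Delta_1<1$.

Writing $L=s+u$, we get $p/\omega=2s+p+\min_{u\ge1}(u+D/u)$, where $u$ runs over integers. The minimum occurs when $u(u-1)\le D\le u(u+1)$. There is such a $u\le s+p$, and it satisfies $|u-D/u|\le1$. This proves (b).

By (a), $G_0\le\rho^2/(4\beta)$, which rearranges to the first inequality in (c). Since $4\Delta(1-\Delta)\le1$, with equality only at $\Delta=1/2$, we obtain $\Delta_q>\sqrt{1-r/k}\ge1/\sqrt2$. Finally, $\rho/\omega=2\Delta_q/(1-\Delta_q)>4$. ∎

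The next lemma is pivotal sampling [10].

**Lemma 4.** Let $\pi$ have entries in $[0,1]$, with sum at most an integer $j$. There is a random $0/1$ vector $\chi$ with mean $\pi$ and at most $j$ ones, whose covariance is a sum of matrices $uu^\top$ with $u$ 2-sparse.

*Proof.* While two coordinates are fractional, change them by a random step of mean zero that preserves their sum, keeps both in $[0,1]$, and makes one of them integral. If one fractional coordinate remains, round it without changing its mean. This process is a martingale with 2-sparse increments. Its final covariance is the sum of the second moment matrices of those increments. ∎

**For the rest of this subsection**, assume that $\delta_k(A)\le\Delta_q$ and $Ah=0$, where $h\ne0$ is nonnegative and nonincreasing. Delete the zero entries of $h$ and the corresponding columns of $A$. More than $k$ entries remain. The matrix $N=I-A^\top A/(1+\Delta_q)$ satisfies
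$$Nh=h,\qquad 0\le N[u]\le\rho\|u\|_2^2\quad\text{for all $k$-sparse }u.\tag{10}$$

The *mass* of an index set $B$ is $\mu_B=\sum_{i\in B}h_i$. For a positive integer $\ell_B$, we call $B$ a *block with $\ell_B$ slots* if $\ell_Bh_i\le\mu_B$ for all $i\in B$. Every set is a block with one slot.

For a nonempty block, apply Lemma 4 with $\pi_i=\ell_Bh_i/\mu_B$ on $B$. The resulting vector $\chi_B$ has exactly $\ell_B$ ones, and $\xi_B=(\mu_B/\ell_B)\chi_B$ has mean $h_B$. Fix this distribution once and for all, and define the *level* of the block by
$$\theta_B=\frac{\|h_B\|_2^2+\mathbb E\,N[\xi_B-h_B]}{\mu_B}.$$
By Lemma 4 and (10), the expectation lies between $0$ and $\mathbb E\|\xi_B-h_B\|_2^2$. Therefore
$$\|h_B\|_2^2/\mu_B\le\theta_B\le\mu_B/\ell_B.\tag{11}$$
Empty blocks are omitted.

**Lemma 5.** Partition the indices into a set $P$, a set $Q$, and some blocks $B$. Choose *weights* $\nu_B\in[0,\ell_B]$. If
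$$|P|+\sum_B\ell_B\le k\qquad\text{and}\qquad |P|+\rho|Q|+\sum_B\nu_B\le k,$$
then
$$\omega\|h_P\|_2^2\le\sum_B\big(\rho\mu_B\theta_B-\nu_B\theta_B^2\big).\tag{12}$$

*Proof.* Sample the blocks independently. In each block, assign the selected indices to its slots in uniformly random order. This defines a random coordinate embedding $\Phi$ from the space indexed by $P$, $Q$ and all slots into the original space. It fixes the coordinates in $P\cup Q$. The matrix $\bar N=\mathbb E\,\Phi^\top N\Phi$ satisfies the two quadratic bounds in (10).

Let $\bar h$ agree with $h$ on $P\cup Q$ and equal $\mu_B/\ell_B$ on each slot of $B$. Then
$$\Phi\bar h=h+\sum_B(\xi_B-h_B).$$
Put $v=\bar N\bar h$. Since $Nh=h$, the vector $v$ agrees with $h$ on $P\cup Q$. By symmetry of the slots and independence of the blocks, its value on each slot of $B$ is
$$\mu_B^{-1}\,\mathbb E\langle\xi_B,\ h+N(\xi_B-h_B)\rangle=\theta_B.$$

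Let $\pi$ equal $1$ on $P$, $\rho$ on $Q$, and $\nu_B/\ell_B$ on each slot of $B$. Its sum is at most $k$. Take $\chi$ from Lemma 4 and put $W=\sum_i\pi_iv_i^2$. Then
$$\bar N[\pi\odot v]\le\mathbb E\,\bar N[\chi\odot v]\le\rho W.$$
The vector $\pi\odot v-\rho\bar h$ vanishes on $Q$, so it is $k$-sparse. Consequently,
$$0\le\bar N[\pi\odot v-\rho\bar h]\le\rho W-2\rho W+\rho^2\langle\bar h,v\rangle.$$
Thus $W\le\rho\langle\bar h,v\rangle$. The terms indexed by $Q$ cancel, which leaves (12). ∎

**Lemma 6.** For $1\le j<k$, there are $\mu,\theta>0$ such that
$$\omega\|h_{\le j}\|_2^2\le\rho\mu\theta-(k-j)\theta^2,\qquad \mu\le\|h_{>j}\|_1,\qquad \mu-\sqrt{\mu\theta}\le f(h_{>j}).\tag{13}$$

*Proof.* Put $\ell=k-j$. Since $h_{>j}$ has more than $\ell$ positive entries, there is $\eta>0$ such that the entrywise minimum $z=\min\{h_{>j},\eta\}$ has sum $\mu=\ell\eta$. The number $c$ of entries of $z$ equal to $\eta$ is less than $\ell$.

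Apply Lemma 5 with $P=\{1,\dots,j+c\}$ and $Q=\emptyset$. The remaining indices form one block $B$, with $\ell-c$ slots and weight $\ell-c$. With $\psi(x)=\rho\eta x-x^2$, we obtain
$$\omega\|h_{\le j}\|_2^2\le(\ell-c)\psi(\theta_B)-c\omega\eta^2=(\ell-c)\psi(\theta_B)+c\psi(\eta)\le\ell\psi(\theta),$$
where $\theta=((\ell-c)\theta_B+c\eta)/\ell$. By (11), $\|z\|_2^2\le\mu\theta$. Hence $f(h_{>j})\ge f(z)\ge\mu-\sqrt{\mu\theta}$. ∎

We can now prove the first null space inequality.

**Lemma 7.** We have $f(h_{>r})>(\sqrt r-1)\|h_{\le r}\|_2$. In particular, $g_1(h)>0$.

*Proof.* Since $\Delta_2<\Delta_1$, we may take $q=1$, so that $s=k-r\ge r$. Apply Lemma 6 with $j=r$, and put $x=\mu/\theta$ and $y=\sqrt r$. Then $x>s$ and
$$\|h_{\le r}\|_2^2\le\theta^2\Big(\frac{x-s}{\omega}-x\Big).$$
The convex function $(\sqrt x-1)^2$ lies above its tangent at $r$. Therefore
$$f(h_{>r})^2\ge\theta^2x(\sqrt x-1)^2\ge\theta^2(y-1)^2\,\frac{x(x-y)}{r-y}.$$
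With $c=r-2y$, it suffices to show that $x(x+c)/(x-s)>(r-y)/\omega$. Minimizing the left side over $x>s$ reduces this to
$$\Big(1+\frac1y\Big)\Big(2s+c+2\sqrt{s^2+cs}\Big)>\frac p\omega.\tag{14}$$

If $r=s=2$, the left side exceeds $10.6$ and the right side is $31/3$. In all other cases we compare with the upper bound in Lemma 3(b). First,
$$(1+1/y)(2s+c)-(2s+p)=2s/y-y-1>0.$$
Second,
$$(1+1/y)^2(s^2+cs)-(s^2+ps)=s\Big[\frac{s(2y+1)}{y^2}-2-\frac2y\Big].$$
For $r\ge3$, the bracket is at least $2y-1-2/y>1$. For $r=2$ and $s\ge3$, it exceeds $2$. The right side is therefore greater than $p+1/4$, which proves (14). ∎

The second inequality is the one that determines the threshold.

**Lemma 8.** We have $\sqrt p\,\|h_{\le p}\|_2\le\|h_{>p+q}\|_1$. In particular, $g_2(h)\ge0$.

*Proof.* Let $P=\{1,\dots,p\}$ and $Q=\{p+1,\dots,p+q\}$. Call the remaining indices the *tail*, and scale $h$ so that the tail has mass $1$. Put
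$$S=\omega\|h_P\|_2^2,\qquad i_0=p+q+1,\qquad t=h_{i_0}.$$
We must prove that $S\le G_0$. Lemma 6 with $j=p+q$ gives
$$S+q\omega t^2\le\frac{\rho^2}{4s}.\tag{15}$$

If $s=1$, then $(q,r,k)=(2,2,4)$. In this case $\rho=6/7$, $\beta=9/7$ and $\max_\theta G(\theta)=G_0=1/7$. For $t>1/2$, inequality (15) suffices. For $t\le1/2$, the tail is a block with two slots, and Lemma 5 with weight $\beta$ gives $S\le\max_\theta G(\theta)$.

Assume from now on that $s\ge2$, so $\beta\ge2$. Define
$$L=\lfloor2\beta/\rho\rfloor\ge2s,\qquad \theta_-=\frac1{L+1},\qquad\theta_+=\frac1L,\qquad w=\theta_+-\theta_-=\theta_-\theta_+.$$
The vertex of $G$ lies in $[\theta_-,\theta_+]$, and $G(\theta_\pm)\le G_0$ by Lemma 3(a). Hence
$$G(\theta)\le G_0-\beta\operatorname{dist}\big(\theta,[\theta_-,\theta_+]\big)^2\qquad\text{for }\theta\notin(\theta_-,\theta_+).\tag{16}$$
Moreover, if $u\ge0$ and $\theta$ is either $\theta_-+u$ or $\theta_+-u$, then
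$$G(\theta)\le G_0+\beta\big(wu-\tfrac34u^2\big).\tag{17}$$
For $u\le w$, this follows from $G(\theta)\le G_0+\beta u(w-u)$. For $u\ge w$, it follows from (16) and $(u/2-w)^2\ge0$.

*Step 1: the case of large $t$.* The inequality $G(1/(2s))\le G_0\le\omega$ gives $1/\omega\le4s+3$. We also have $G_0\ge\rho^2/(4\beta)-\beta w^2/4$ and $2\beta\le L+1$. It follows that
$$\frac{\rho^2}{4s}-G_0\le\frac{q\omega\rho^2}{4s^2}+\frac1{32s^2(2s+1)}
\le\frac{q\omega}{(2s+1)^2}\left[\frac{(2s+1)^4}{s^2(4s+3)^2}+\frac{(2s+1)(4s+3)}{32s^2}\right].$$
Both terms in the bracket decrease with $s$. At $s=2$ their sum is $625/484+55/128<16/9$. Thus (15) proves the lemma if $t\ge4/(3(2s+1))$. In the remaining case,
$$(s+1)t\le\frac{2s}{2s+1}\le1-\theta_-.\tag{18}$$

*Step 2: an inequality for two blocks.* Suppose that the tail is split into two blocks:

- a block with one slot, mass $\mu$ and level $\theta'\le\mu$;
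- a block with $\ell\le s+q-1$ slots and level $\theta$.

Call $\nu$ *admissible* if $\max\{0,\beta-\ell\}\le\nu\le1$. For admissible $\nu$, Lemma 5 with weights $\nu$ and $\beta-\nu$ gives
$$S\le G(\theta)-\rho\mu(\theta-\theta')+\nu(\theta^2-\theta'^2).\tag{19}$$
If $\nu=\rho\mu/(2\theta_0)$ is admissible for some $\theta_0>0$, completing the squares yields
$$S\le G(\theta)+(\theta-\theta_0)^2.\tag{20}$$

*Step 3: some subset of the tail has mass $\mu\in[\theta_-/2,\theta_-]$.* Use this subset as the block with one slot. By (18), the rest of the tail is a block with $\ell=s+q-1$ slots. The least admissible weight $\nu_0$ is $0$ for $q=2$ and $\omega$ for $q=1$. In both cases,
$$\nu_0\le\frac\rho4\Big(1-\frac1L\Big).$$
Indeed, for $q=1$ we have $\omega=pG_0\le p\rho^2/(4\beta)\le p\rho/(2L)$ and $2p\le L-1$.

If $\theta\le\theta_-$, take $\theta_0=\theta_-$. The corresponding weight lies in $[\rho/4,\rho/2]$, so it is admissible. Then (20) and (16) give $S\le G_0$.

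If $\theta=\theta_-+u$ with $u>0$, take $\nu=\nu_0$ in (19). Its right side increases with $\theta'$ on $[0,\mu]$. Hence $S\le G(\theta)-\Pi(\mu)$, where
$$\Pi(\mu)=\rho\mu\theta-(\rho-\nu_0)\mu^2-\nu_0\theta^2.$$
Since $\rho-2\nu_0\ge\rho(L+1)/(2L)\ge\beta/L$,
$$\Pi(\theta_-)=(\rho-2\nu_0)\theta_-u-\nu_0u^2\ge\beta wu-\nu_0u^2.$$
Put $c=\theta_--\mu\in[0,\theta_-/2]$. Then
$$\Pi(\mu)-\Pi(\theta_-)=c\big[(\rho-\nu_0)(\mu+\theta_-)-\rho\theta\big]\ge\rho c\Big(\frac{\theta_-}8-u\Big)\ge\rho c\Big(\frac c4-u\Big)\ge-\rho u^2.$$
Thus $\Pi(\mu)\ge\beta wu-u^2$, and (17) gives $S\le G_0$.

*Step 4: there is no such subset.* Let $C$ consist of the tail indices with $h_i\le\theta_-$. Each of these entries is below $\theta_-/2$, so their partial sums cannot jump over $[\theta_-/2,\theta_-]$. Hence $C$ has mass $\tau<\theta_-/2$. At most $L$ tail entries exceed $\theta_-$. Therefore $t\ge(1-\tau)/L$, and
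$$\mu:=t+\tau\ge\theta_++\tfrac34\tau.$$
By (18), the tail without $C\cup\{i_0\}$ is a block $B$ with $s$ slots. Let $\theta$ be its level.

Apply Lemma 5 with $Q\cup\{i_0\}$ in place of $Q$. Give $C$ one slot and weight $0$, and give $B$ weight $\beta-\rho\le s$. Using (11), we obtain
$$S\le G(\theta)-\rho\big[\theta(\mu-\theta)-\tau^2\big].\tag{21}$$
There are three possibilities.

- *$\theta=\theta_+-u$ with $u\ge0$.* Since $\theta_+\ge2\tau$, the bracket in (21) is at least
$$\theta_+u-u^2+\tfrac12\tau^2-\tau u\ge\theta_+u-\tfrac32u^2.$$
We have $\rho\theta_+\ge\beta w$ and $\frac32\rho\le\frac34\beta$. So (17) gives $S\le G_0$.
- *$\theta>\theta_+$ and $\mu\ge2\theta_+$.* The bracket is at least $-(\theta-\theta_+)^2$, and (16) applies.
- *$\theta>\theta_+$ and $\mu<2\theta_+$.* Use Step 2 with the blocks $C\cup\{i_0\}$ and $B$, and with $\theta_0=\theta_+$. The level of $B$ is unchanged. The weight $\nu$ lies in $[\rho/2,\rho]$ and is admissible, because $\beta-s=q\omega\le\rho/2$. Now (20) and (16) apply.

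In every case, $S\le G_0$. ∎

### C. Exact Recovery Theory

**Theorem 9.** Let $r\ge2$ and $k\ge2r$.

(a) If $\delta_k(\mathcal A)\le\Delta_2(r,k)$, then every $X^o$ of rank at most $r$ is the unique minimizer of (1) with $b=\mathcal A(X^o)$.

(b) Let $d\ge2k$ and $\delta>\Delta_2(r,k)$. There exist $\mathcal A$ with $\delta_k(\mathcal A)<\delta$ and $X^o$ of rank $r$ such that $X^o$ is not a minimizer of (1) with $b=\mathcal A(X^o)$.

(c) Both statements hold for $r$-sparse vectors and problem (4), with $\Delta_1(r,k)$ in place of $\Delta_2(r,k)$.

*Proof.* *Sufficiency.* Let $H\ne0$ lie in the null space of $\mathcal A$, with singular value decomposition $H=U\operatorname{diag}(h)V^\top$. Define $Ax=\mathcal A(U\operatorname{diag}(x)V^\top)$. Then $Ah=0$ and $\delta_k(A)\le\Delta_2$. Lemmas 7 and 8 give $g_1(h)>0$ and $g_2(h)\ge0$. By Lemma 2, $\mathcal R(X^o+H)>\mathcal R(X^o)$.

For vectors, permute the columns of $A$ and change their signs so that a given null vector is nonnegative and nonincreasing. Then apply the same lemmas with $q=1$.

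*Necessity.* For a matrix $H$ of rank greater than $k$, put $\rho_H=\|H_k\|_F^2/\|H\|_F^2$ and $\delta_H=\rho_H/(2-\rho_H)$. Define
$$\mathcal A_H(W)=\sqrt{1+\delta_H}\ \operatorname{vec}\Big(W-\frac{\langle W,H\rangle}{\|H\|_F^2}H\Big).\tag{22}$$
Then $\mathcal A_H(H)=0$. If $\operatorname{rank}W\le k$, then $|\langle W,H\rangle|\le\|W\|_F\|H_k\|_F$. Hence $\delta_k(\mathcal A_H)\le\delta_H$.

Let $L\le2s+p$ attain (6), and put $\alpha=p/L<1$. Note that $p+q+L\le2k$. Fix $\eta>0$ and $M>\alpha$. Choose unit vectors $u,v\in\mathbb R^2$ whose angle has sine $\alpha/M$. Then $M(vv^\top-uu^\top)$ has eigenvalues $\pm\alpha$. Set
$$X^o=(1+\eta)I_p\oplus Muu^\top\oplus0_L,\qquad Z=0_p\oplus Mvv^\top\oplus\alpha I_L,$$
padded with zeros to size $m\times n$.

The matrix $H=Z-X^o$ has $p$ singular values equal to $1+\eta$ and $L+2$ equal to $\alpha$. Thus $\delta_H$ does not depend on $M$, and it tends to $\Delta_2$ as $\eta\to0$. Fix $\eta$ so that $\delta_H<\delta$. We have $\|Z\|_*-\|X^o\|_*=-\eta p$, while $\|Z\|_F-\|X^o\|_F\to0$ as $M\to\infty$. So $\mathcal R(Z)<\mathcal R(X^o)$ for large $M$, although $\mathcal A_H(Z)=\mathcal A_H(X^o)$.

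For vectors, take
$$x^o=((1+\eta)\mathbf 1_p,\ M+\alpha,\ 0),\qquad z=(0,\ M,\ \alpha\mathbf 1_L),$$
and use the analogous projection along $z-x^o$. The bound on its isometry constant tends to $\Delta_1$ as $\eta\to0$, and $f(z)-f(x^o)\to-\eta p$ as $M\to\infty$. ∎

The construction explains why the two thresholds differ. A very large entry of a vector absorbs one entry of the error at almost no cost. A very large singular value can absorb two, by rotating.

**Corollary 10.** Let $r\ge2$ and $k\ge2r$.

(a) Problem (1) recovers all matrices of rank at most $r$ whenever $(k-4)\delta_k^2+4\delta_k\le k-r+1$. For $k=4r$, this condition reads
$$\delta_{4r}\le\frac{\sqrt{r(3r-2)}-1}{2(r-1)}.$$

(b) If $d\ge2k$, there is an operator with $\delta_k<\Delta_2(r,k)$ for which nuclear norm minimization fails to recover some matrix of rank $r$.

(c) The condition $\delta_k\le\Delta_1(r,k)$ guarantees recovery of all $r$-sparse vectors by (4). If $d\ge2k$, it does not guarantee recovery of all matrices of rank $r$ by (1).

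*Proof.* Parts (a) and (c) follow from Theorem 9 and Lemma 3(c).

For (b), take $L$ and $\alpha$ as above and start from $(\mathbf 1_p,\alpha\mathbf 1_{L+2})$. Replace its first $r$ entries by their mean, and let $H$ be the diagonal matrix with the resulting entries. This strictly decreases the fraction of the squared norm carried by the $k$ largest entries. Hence $\delta_H<\Delta_2$. On the other hand, $\|H_r\|_*=p+\alpha=\|H-H_r\|_*$. So $H_r$ and $H_r-H$ have the same nuclear norm and the same image under (22). ∎

These gaps are effects of finite rank. By Lemma 3(b), both thresholds tend to $\sqrt{1-1/c}$ as $r\to\infty$ with $k/r\to c\ge2$.

### D. Stable Recovery Theory

In this subsection and the next section, $X^o$ is arbitrary and
$$\gamma=\Delta_2(r,k)-\delta_k(\mathcal A),\qquad E=\|X^o-X^o_r\|_*.$$

**Lemma 11.** If $\gamma>0$, then every $H$ satisfies
$$\frac\gamma{32}\|H\|_*\le\mathcal R(X^o+H)-\mathcal R(X^o)+2E+\frac{16\sqrt r}\gamma\|\mathcal A(H)\|_2,\tag{23}$$
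$$\|H\|_F\le\frac5{\sqrt r}\|H\|_*+\frac8\gamma\|\mathcal A(H)\|_2.\tag{24}$$

*Proof.* Assume $H\ne0$, and define $h$ and $A$ as in the proof of Theorem 9. Write $h=u+v$, where $u$ keeps the first $r$ entries. Let $g=\min\{g_1(h),g_2(h)\}$.

The function $f$ is 1-Lipschitz in $\ell_1$ on nonnegative vectors. By Mirsky's inequality, $\mathcal R$ is 1-Lipschitz in the nuclear norm. Lemma 2, applied to $X^o_r$, therefore gives
$$g\le\mathcal R(X^o+H)-\mathcal R(X^o)+2E.$$
From $\|v\|_2^2\le h_r\|v\|_1$ we also get
$$\|v\|_2\le\|h\|_1/\sqrt r,\qquad \|v\|_1\le2f(v)+\|u\|_1/2.$$

Suppose first that $\|u\|_2\le8\|Ah\|_2/\gamma$. Then (24) is immediate. Inequality (23) follows from $g\ge f(v)-\|u\|_1\ge\|h\|_1/2-2\|u\|_1$.

Otherwise, put $A'=A-(Ah)u^\top/\|u\|_2^2$. Then $A'h=0$ and $\|A'-A\|_{\rm op}\le\gamma/8$, so $\delta_k(A')\le\Delta_2-\gamma/2$. Multiplying the first $r$, or the first $p$, columns of $A'$ by $1-\gamma/4$ keeps the isometry constant at most $\Delta_2$. Lemmas 7 and 8, applied to the correspondingly rescaled null vectors, give
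$$(\sqrt r-1)\|u\|_2\le(1-\gamma/4)f(v),\qquad \|h_{\le p}\|_1\le(1-\gamma/4)\|h_{>r+1}\|_1.$$
Since $\|h_{>r+1}\|_1\ge f(v)$, we obtain $g\ge\gamma f(v)/4$. Moreover, $\|u\|_1\le\sqrt r\|u\|_2\le4f(v)$, and hence $\|h\|_1\le8f(v)$. These bounds imply (23) and (24). ∎

**Theorem 12.** Let $r\ge2$, $k\ge2r$, $\delta_k(\mathcal A)<\Delta_2(r,k)$ and $\|e\|_2\le\varepsilon$. Then (2) has a minimizer, and every minimizer $\hat X$ satisfies
$$\|\hat X-X^o\|_F\le\frac{C}{\gamma^2}\Big(\frac{E}{\sqrt r}+\varepsilon\Big),$$
where $C$ is an absolute constant.

*Proof.* Let $Z$ be feasible with $\mathcal R(Z)\le\mathcal R(X^o)$. Then $H=Z-X^o$ satisfies $\|\mathcal A(H)\|_2\le2\varepsilon$. Substituting (23) into (24) proves the bound for $Z$. The set of such $Z$ is therefore compact, and it contains $X^o$. Hence a minimizer exists. ∎

## III. Main Results on Unconstrained Minimization

The regularized model has the same threshold. Part (b) below uses the calibration of $\lambda$ that is standard for the matrix LASSO, as in [8].

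**Theorem 13.** Let $r\ge2$, $k\ge2r$, $\delta_k(\mathcal A)<\Delta_2(r,k)$ and $\lambda>0$. Then (3) has a minimizer. Every minimizer $\hat X$ satisfies the following bounds, with an absolute constant $C$.

(a) If $\|e\|_2\le\varepsilon$, then
$$\|\hat X-X^o\|_F\le\frac C{\gamma^3}\Big(\frac E{\sqrt r}+\sqrt r\,\lambda+\frac{\varepsilon^2}{\sqrt r\,\lambda}\Big).$$

(b) If $\lambda\ge64\|\mathcal A^*(e)\|_{\rm op}/\gamma$, then
$$\|\hat X-X^o\|_F\le\frac C{\gamma^3}\Big(\frac E{\sqrt r}+\sqrt r\,\lambda\Big).$$

Conversely, let $d\ge2k$ and $\delta>\Delta_2(r,k)$. There is a noiseless instance of rank $r$ with $\delta_k<\delta$ in which the minimizers of (3) stay a fixed positive distance from $X^o$ for all $\lambda>0$.

*Proof.* Suppose that $\mathcal J(Z)\le\mathcal J(X^o)$. Put $H=Z-X^o$ and $z=\|\mathcal A(H)\|_2$. Expanding the square gives
$$\mathcal R(Z)-\mathcal R(X^o)\le\frac{\langle e,\mathcal A(H)\rangle}\lambda-\frac{z^2}{2\lambda}\le\frac\gamma{64}\|H\|_*+\frac{\varepsilon'z}\lambda-\frac{z^2}{2\lambda},$$
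where $\varepsilon'=\varepsilon$ in (a) and $\varepsilon'=0$ in (b). Insert this into (23), add $\sqrt r\,z/\gamma$ to both sides, and maximize the right side over $z$. We obtain
$$\frac\gamma{64}\|H\|_*+\frac{\sqrt r}\gamma z\le2E+\frac\lambda2\Big(\frac{17\sqrt r}\gamma+\frac{\varepsilon'}\lambda\Big)^2.$$
By (24), $\|H\|_F$ is at most $320/(\gamma\sqrt r)$ times the left side. This proves both bounds. It also shows that the sublevel set is compact, so a minimizer exists.

For the converse, take $\mathcal A$, $X^o$ and $Z$ from the proof of Theorem 9(b). Every minimizer satisfies $\mathcal R(\hat X)\le\mathcal J(Z)=\mathcal R(Z)$. Hence $\|\hat X-X^o\|_*\ge\mathcal R(X^o)-\mathcal R(Z)>0$, independently of $\lambda$. ∎

## IV. Conclusion

For every rank $r\ge2$ and order $k\ge2r$, formula (6) gives the exact RIP thresholds of $L_{*-F}$ and $\ell_1-\ell_2$ minimization in dimensions at least $2k$. Subtracting the Frobenius norm strictly improves the nuclear norm threshold, though the matrix threshold remains below the vector one. Strictly below the matrix threshold, the constrained and regularized models are stable under noise and under departures from low rank.

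We have not treated orders $k<2r$, optimized the dependence on $\gamma$, or addressed the computation of global minimizers. Lemma 5 does not involve the penalty, so it may also yield exact thresholds for other rank surrogates.
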